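\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\card}[1]{\left| #1 \right|}
\newcommand\alld{\texttt{all\-diff\-erent}}
\newcommand\softad{\texttt{soft\_all\-diff\-erent}}
\newcommand{\viol}{\operatorname{violation}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}
\mainmatter

\title{Filtering the Soft Alldifferent Constraint\\
with One Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of van Hoeve's theorem on the soft \alld\
constraint, with violation measured by the number of equal pairs. For $n$
variables with domains of total size $m$, an assignment of least violation can
be found in $O(nm)$ time, which decides consistency. Given any such
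assignment, hyper-arc consistency can be achieved in $O(m)$ time. We derive
both bounds from one formula for the cost of fixing a variable, and prove that
formula by comparing two assignments along a single trail. No flow theory is
used.
\end{abstract}

\section{Introduction}
When the constraints of a problem cannot all be met, one may charge for
violating some of them and bound the charge by a cost variable
\cite{regin2000}. For the \alld\ constraint, Petit, R\'egin and Bessi\`ere
\cite{petit01} proposed to charge one unit for each pair of variables that
take the same value. Van Hoeve \cite{hoeve04} showed that consistency of the
resulting constraint can be checked in $O(nm)$ time, and that hyper-arc
consistency can then be achieved in $O(m)$ time. Here $n$ counts the variables
and $m$ is the total size of their domains.

His proof, like the later accounts in \cite{hoeve05,hpr06}, is based on
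minimum-cost flows. It encodes the constraint in a network with parallel arcs.
It then uses the negative-circuit criterion, the correctness of successive
shortest paths, a theorem on forcing flow through an arc, and an analysis of
how shortest paths visit the sink. The $O(nm)$ bound is also known from the
study of semi-matchings \cite{abraham03,harvey06}. There, Harvey, Ladner,
Lov\'asz and Tamir characterize optimality by the absence of cost-reducing
paths, and show that their algorithm preserves this property. That argument
does not address filtering.

We obtain both bounds from a single statement, Theorem~\ref{thm:fix}. Given an
optimal assignment, it expresses the least violation subject to $x_i=d$ in
terms of reachability in an unweighted graph. Filtering consists of evaluating
this expression. The same expression justifies building an optimal assignment
one variable at a time, so we need no separate optimality criterion. Beyond
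graph search, the only result we use is that strongly connected components can
be computed in linear time. The time bounds and the algorithmic ideas are
known; our contribution is the proof.

Section~\ref{sc:prel} fixes the terminology. In Section~\ref{sc:graph} we
prove the formula and derive the consistency check. Section~\ref{sc:alg}
treats filtering, and Section~\ref{sc:concl} relates the proof to earlier work.

\section{Background}\label{sc:prel}
Let $x_1,\dots,x_n$ be variables with nonempty finite domains $D_1,\dots,D_n$.
Put $V=\bigcup_i D_i$ and $m=\sum_i\card{D_i}$, so that $n\le m$ and
$\card{V}\le m$. An \emph{assignment} is a tuple
$\sigma\in D_1\times\dots\times D_n$, and
\[
\viol(\sigma)=\card{\{(i,j)\mid i<j,\ \sigma_i=\sigma_j\}}.
\]
An assignment of least violation is called \emph{optimal}.

\begin{definition}[Soft alldifferent]
Let $z$ be a further variable, with a nonempty finite domain $D_z$ of numbers.
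The constraint $\textup{\softad}(x_1,\dots,x_n,z)$ consists of the tuples
$(\sigma,c)$ in which $\sigma$ is an assignment, $c\in D_z$ and
$\viol(\sigma)\le c$.
\end{definition}

\begin{definition}[Consistency]
A domain value of a variable is \emph{supported} if the variable takes that
value in some tuple of the constraint. The constraint is \emph{consistent} if
it has a tuple, and \emph{hyper-arc consistent} if all domain values are
supported.
\end{definition}
To achieve hyper-arc consistency is to delete exactly the unsupported values.
One round of deletions suffices, because it destroys no tuple.

We use the usual conventions for running times. The values in $V$ can index an
array, a value can be deleted in constant time while its domain is scanned,
and reading $\max D_z$ or raising the lower bound of $z$ takes constant time.

The \emph{load} $\ell_\sigma(v)$ of a value $v$ is the number of indices $j$
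with $\sigma_j=v$. Clearly $\viol(\sigma)=\sum_v\binom{\ell_\sigma(v)}{2}$.
Hence, if one unit of load moves from $u$ to $w\ne u$ and all other loads stay
the same, the violation changes by
\begin{equation}\label{eq:move}
\ell_\sigma(w)-\ell_\sigma(u)+1 .
\end{equation}

\section{Graph-Theoretic Analysis}\label{sc:graph}
Our graphs are directed and may have loops and parallel arcs. A \emph{trail}
is a directed walk that repeats no arc, and a \emph{path} is one that repeats
no vertex. A \emph{circuit} is a closed walk whose arcs have distinct tails.
We write $u\reach v$ if there is a path from $u$ to $v$, possibly of length
zero.

\subsection{The cost of fixing a variable}
For an assignment $\sigma$, let $G_\sigma$ be the graph on $V$ with an arc
$(\sigma_j,v)$, labelled $j$, for every $j$ and every $v\in D_j$. It has $m$
arcs. With reachability taken in $G_\sigma$, define
\[
\lo(v)=\min\{\ell_\sigma(w)\mid v\reach w\},\qquad
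\hi(v)=\max\{\ell_\sigma(u)\mid u\reach v\}.
\]

The arcs of a path or circuit in $G_\sigma$ have distinct tails, and therefore
distinct labels. We may thus \emph{reassign} along it: for each of its arcs,
the variable named by the label moves from the tail to the head. The changes
of load at intermediate vertices cancel. So a circuit leaves all loads
unchanged, and a path from $u$ to $w\ne u$ moves one unit of load from $u$
to $w$.

For $d\in D_i$, let $\mu(i,d)$ be the least violation of an assignment $\tau$
with $\tau_i=d$.

\begin{theorem}\label{thm:fix}
Let $\sigma$ be an optimal assignment and let $d\in D_i$. Then
\begin{equation}\label{eq:fix}
\mu(i,d)=\viol(\sigma)+
\begin{cases}
0 & \text{if } d\reach\sigma_i,\\
\lo(d)-\hi(\sigma_i)+1 & \text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Let $e$ be the arc $(\sigma_i,d)$ with label $i$. If $d\reach\sigma_i$, then
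$e$ lies on a circuit. Reassigning along it sets $x_i=d$ and keeps the
violation at its minimum. Assume from now on that $d$ does not reach
$\sigma_i$.

\emph{Upper bound.} Take a path from a value of load $\hi(\sigma_i)$ to
$\sigma_i$, and a path from $d$ to a value of load $\lo(d)$. They share no
vertex, since $d$ does not reach $\sigma_i$, so $e$ joins them into one path.
Reassigning along this path sets $x_i=d$. By (\ref{eq:move}), it changes the
violation by $\lo(d)-\hi(\sigma_i)+1$.

\emph{Lower bound.} Let $\tau$ be any assignment with $\tau_i=d$. Let $H$ be
the subgraph of $G_\sigma$ formed by the $n$ arcs $(\sigma_j,\tau_j)$, one for
each label $j$. In $H$, a value $v$ has out-degree $\ell_\sigma(v)$ and
in-degree $\ell_\tau(v)$. Take a longest trail $T$ in $H$ that contains $e$,
say from $u$ to $w$. Then $u\reach\sigma_i$ and $d\reach w$, and consequently
$u\ne w$.

As $T$ cannot be extended, it uses every arc of $H$ that leaves $w$. Moreover,
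it enters $w$ once more often than it leaves $w$. Likewise, $T$ uses every arc
of $H$ that enters $u$, and leaves $u$ once more often than it enters $u$.
Hence
\begin{equation}\label{eq:ends}
\ell_\tau(w)\ge\ell_\sigma(w)+1
\qquad\text{and}\qquad
\ell_\tau(u)\le\ell_\sigma(u)-1 .
\end{equation}
Now change $\tau_j$ back to $\sigma_j$ for every label $j$ on $T$. This gives
an assignment whose loads are those of $\tau$, with one unit moved from $w$ to
$u$. It is no better than the optimal assignment $\sigma$. By (\ref{eq:move})
and (\ref{eq:ends}),
\begin{align*}
\viol(\sigma)
&\le \viol(\tau)+\ell_\tau(u)-\ell_\tau(w)+1\\
&\le \viol(\tau)+\ell_\sigma(u)-\ell_\sigma(w)-1\\
&\le \viol(\tau)+\hi(\sigma_i)-\lo(d)-1 .
\end{align*}
This is the required lower bound on $\viol(\tau)$. \qed
\end{proof}

\begin{example}
In the running example of \cite{hoeve04}, $D_1=D_2=D_3=\{a,b\}$ and
$D_4=\{b,c\}$. The assignment $\sigma=(a,a,b,c)$ is optimal, with violation
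$1$. Apart from loops, $G_\sigma$ has two arcs $(a,b)$, one arc $(b,a)$ and
one arc $(c,b)$. The last is the only arc that lies on no circuit. Since
$\lo(b)=\hi(c)=1$, we get $\mu(4,b)=2$, while $\mu(i,d)=1$ for all other pairs.
\end{example}

\subsection{From the formula to an optimal assignment}
Theorem~\ref{thm:fix} assumes an optimal assignment, but it also tells us how
to find one. We place each new variable on a dummy value $*\notin V$, where it
causes no violation, and let the theorem determine the cheapest way to move it
to a real value. This is Algorithm~\ref{alg:opt}.

\begin{algorithm}[t]
\caption{Optimal assignment}\label{alg:opt}
\begin{algorithmic}
\STATE{let $\sigma$ be the empty assignment}
\FOR{$i=1,\dots,n$}
  \STATE{give $x_i$ the temporary domain $D_i\cup\{*\}$ and extend $\sigma$ by
  $\sigma_i=*$}
  \STATE{in $G_\sigma$, find a value $w\ne *$ of least load with $*\reach w$}
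  \STATE{reassign along a path from $*$ to $w$, and discard $*$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
An optimal assignment can be found, and the consistency of
$\textup{\softad}(x_1,\dots,x_n,z)$ decided, in $O(nm)$ time.
\end{theorem}
\begin{proof}
Suppose that round $i$ starts with an optimal assignment of
$x_1,\dots,x_{i-1}$. Adding a variable never lowers the violation, and setting
$\sigma_i=*$ does not raise it. So the extended $\sigma$ is optimal for
$x_1,\dots,x_i$ with the temporary domain. The value $*$ has load $1$ and is
reached from no other value. Theorem~\ref{thm:fix}, applied to these $i$
variables, gives $\mu(i,d)=\viol(\sigma)+\lo(d)$ for all $d\in D_i$. The least
violation with the original domain is therefore
\[
\viol(\sigma)+\min_{d\in D_i}\lo(d)=\viol(\sigma)+\ell_\sigma(w).
\]
Reassigning along a path from $*$ to $w$ moves $x_i$ into $D_i$ and, by
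(\ref{eq:move}), attains this violation. By induction, the final $\sigma$ is
optimal.

Each round builds $G_\sigma$ and searches it once, in $O(m)$ time. The
constraint is consistent exactly when the final $\sigma$ satisfies
$\viol(\sigma)\le\max D_z$. \qed
\end{proof}

\section{The Filtering Algorithm}\label{sc:alg}
To filter, we evaluate (\ref{eq:fix}) for all pairs $(i,d)$, as in
Algorithm~\ref{alg:hac}. We use the following standard result: the strongly
connected components of a directed graph, together with a topological order of
them, can be computed in time linear in the number of vertices and arcs
\cite{tarjan72}.

\begin{algorithm}[t]
\caption{Hyper-arc consistency, given an optimal assignment $\sigma$}
\label{alg:hac}
\begin{algorithmic}
\IF{$\viol(\sigma)>\max D_z$}
  \STATE{return {\sc Inconsistent}}
\ENDIF
\STATE{delete from $D_z$ the values below $\viol(\sigma)$}
\STATE{compute the strongly connected components of $G_\sigma$, and $\lo$ and
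$\hi$}
\FOR{all $i$ and $d\in D_i$ with $d$ and $\sigma_i$ in different components}
  \IF{$\viol(\sigma)+\lo(d)-\hi(\sigma_i)+1>\max D_z$}
    \STATE{delete $d$ from $D_i$}
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:filter}
Given any optimal assignment, a consistent constraint
$\textup{\softad}(x_1,\dots,x_n,z)$ can be made hyper-arc consistent in $O(m)$
time.
\end{theorem}
\begin{proof}
Let $\sigma$ be the given assignment. By definition, $c\in D_z$ is supported
if and only if $c\ge\viol(\sigma)$, and $d\in D_i$ is supported if and only if
$\mu(i,d)\le\max D_z$. Since $(\sigma_i,d)$ is an arc, $d\reach\sigma_i$ holds
exactly when $d$ and $\sigma_i$ lie in the same component. By
Theorem~\ref{thm:fix}, Algorithm~\ref{alg:hac} thus deletes precisely the
unsupported values.

The loads, $\viol(\sigma)$ and the ordered components take $O(m)$ time to
compute. The function $\lo$ is constant on each component $S$. Its value is
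the minimum of the loads in $S$ and of $\lo(v)$ over the arcs $(u,v)$ leaving
$S$. One sweep in reverse topological order therefore computes $\lo$ in $O(m)$
time. Symmetrically, one forward sweep computes $\hi$, using maxima and
entering arcs. Each of the at most $m$ tests then takes constant time. \qed
\end{proof}

Theorems~\ref{thm:opt} and~\ref{thm:filter} together are the main result of
\cite{hoeve04}. There, the filtering step starts from an integer minimum-cost
flow. Such a flow sends each variable to a value and pays
$0+1+\dots+(\ell-1)$ for a value of load $\ell$, so it supplies an optimal
assignment as required here.

As noted in \cite{hoeve04}, the method extends to other costs attached to the
values. In our setting, replace the violation by
$\sum_v g_v(\ell_\sigma(v))$. Assume that the $g_v$ are real-valued, and that
the increments $\Delta_v(k)=g_v(k+1)-g_v(k)$ are nondecreasing in $k$ and
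available in constant time. Then (\ref{eq:move}) becomes
$\Delta_w(\ell_\sigma(w))-\Delta_u(\ell_\sigma(u)-1)$, and the second case of
(\ref{eq:fix}) becomes
\[
\min_{w:\,d\reach w}\Delta_w(\ell_\sigma(w))
-\max_{u:\,u\reach\sigma_i}\Delta_u(\ell_\sigma(u)-1).
\]
(Every $u$ that reaches $\sigma_i$ has positive load.) The proof is the same,
because (\ref{eq:ends}) gives
$\Delta_w(\ell_\tau(w)-1)\ge\Delta_w(\ell_\sigma(w))$ and
$\Delta_u(\ell_\tau(u))\le\Delta_u(\ell_\sigma(u)-1)$. In
Algorithm~\ref{alg:opt}, put $g_*(k)=k\min_{v\in V}\Delta_v(0)$, which keeps
the extension by $*$ optimal, and choose $w$ to minimize
$\Delta_w(\ell_\sigma(w))$. Both time bounds are unchanged.

\section{Conclusion and Discussion}\label{sc:concl}
We have derived the $O(nm)$ consistency check and the subsequent $O(m)$
filtering step for \softad\ from one formula. Its proof uses optimality only
by comparing the given assignment with one other assignment. This comparison
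takes the place of the three flow theorems used in \cite{hoeve04}. As the
graph has no weights and no sink, there are no shortest paths to analyse.

Several ingredients come from earlier work. Filtering by strongly connected
components is due to R\'egin \cite{regin94}, who also priced values by
rerouting an optimal solution \cite{regin02}. Formula (\ref{eq:fix}) is the
explicit value of the shortest-path expression in \cite{hoeve04}.
Algorithm~\ref{alg:opt} is in essence the semi-matching algorithm of
\cite{harvey06}, where the objective is $\viol(\sigma)+n$. Following a trail
in the difference of two solutions is the classical alternating-path
technique. It also underlies the optimality criterion of \cite{harvey06} and
the exchange arguments for balanced vectors in \cite{frank20}. What we have
not seen elsewhere is the direct proof of (\ref{eq:fix}) by one trail through
the prescribed arc, and its use with a dummy value to obtain the consistency
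check as a corollary.

One detail differs from the arXiv text of \cite{hoeve04}. Equation~(3) there
takes its first minimum over the strongly connected component of $d$ only,
whereas all values reachable from $d$ must be considered. For $D_1=\{a,b\}$,
$D_2=\{b,c\}$ and $\sigma=(a,b)$, that equation charges $1$ for $x_1=b$,
although the assignment $(b,c)$ has no violation. Formula (\ref{eq:fix}) gives
$\lo(b)-\hi(a)+1=0$. As we recall them, the later accounts
\cite{hoeve05,hpr06} use distances to and from the sink, which correspond to
$\lo$ and $\hi$. We therefore claim no priority for the corrected rule.

Finally, Theorem~\ref{thm:filter} does not depend on how the optimal
assignment was found. It can therefore also be combined with faster
semi-matching algorithms, such as that of \cite{fakch14}.

\end{document}
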